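\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[boxed,linesnumbered,vlined]{algorithm2e}
\usepackage{etoolbox}
\usepackage[hidelinks]{hyperref}
\AtEndEnvironment{proof}{\qed}
\newcommand{\SVC}{\textsc{StackVC}}
\newcommand{\Zin}{Z^{\mathrm{in}}}
\newcommand{\Zout}{Z^{\mathrm{out}}}
\DeclareMathOperator{\val}{val}

\begin{document}
\title{Stackelberg Vertex Cover on Bipartite Graphs without a Large Spider}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In \textsc{Stackelberg Vertex Cover} (\SVC), a leader prices some vertices of a graph, the other vertices have fixed weights, and a follower buys a cheapest vertex cover. The leader wants to maximize what she is paid. Eickhoff, Kauther and Peis solved this problem on paths in linear time, while on trees it is weakly \textsf{NP}-hard. We locate the border between the two cases. Let $S_k$ be the spider with $k$ legs of length three. We solve \SVC{} exactly on bipartite graphs without an $S_k$ minor, using $n^{O(k)}$ arithmetic operations for all nonnegative weights and all independent sets of priceable vertices. On trees without an $S_3$ minor, the lobsters, we achieve linear time. We obtain a dichotomy: on the bipartite graphs of a minor-closed class, \SVC{} is solvable in strongly polynomial time if the class misses some $S_k$, and it is \textsf{NP}-hard otherwise. Under the Exponential Time Hypothesis, the exponent $O(k)$ is optimal up to a constant factor, even on trees.
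\end{abstract}

\section{Introduction}

In a Stackelberg pricing game, a \emph{leader} sets the prices of the items she owns. A \emph{follower} then buys a cheapest feasible set, choosing among her items and those of her competitors. The leader knows the competitors' prices and wants to earn as much as possible. The study of such games on networks began with the toll-setting model of Labb\'e et al.~\cite{LMS}.

In \textsc{Stackelberg Vertex Cover} (\SVC), introduced by Briest et al.~\cite{BHK}, the items are the vertices of a graph and the follower needs a vertex cover. Bipartite graphs are the natural setting, since the follower's problem is easy on them. The leader's problem is nevertheless \textsf{NP}-hard there~\cite{JPS}. Eickhoff, Kauther and Peis~\cite{EKP} showed that it can be solved on a path in strongly linear time and storage. Their theorem restricts only the graph: the weights may be arbitrarily large, and the leader's vertices may lie on both sides of the bipartition. This raises the question of which other graphs allow such a theorem.

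In this paper, we answer the question for polynomial time and the bipartite graphs of every minor-closed class. The \emph{spider} $S_k$ consists of $k$ paths with three edges each that share one end. The \emph{spider number} $\sigma(G)$ is the largest $k$ such that $S_k$ is a minor of $G$. Paths, cycles and caterpillars have spider number at most two. The trees with this property are exactly the \emph{lobsters}, in which all vertices are within distance two of one path. Graphs with a small vertex cover have a small spider number as well. Our main result is the following.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] \SVC{} can be solved on a bipartite graph with $n$ vertices and spider number $\sigma$ using $n^{O(\sigma+1)}$ arithmetic operations. For each fixed $\sigma$, the algorithm is strongly polynomial.
\item[(ii)] \SVC{} can be solved on a lobster in strongly linear time and storage.
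\end{enumerate}
\end{theorem}

Part (ii) contains the theorem of~\cite{EKP}. Part (i) is best possible in two respects. In the next theorem, weights are written in binary.

\begin{theorem}\label{thm:tight}
\begin{enumerate}
\item[(i)] Let $\mathcal C$ be a minor-closed class of graphs. If $S_k\notin\mathcal C$ for some $k$, then \SVC{} is solvable in strongly polynomial time on the bipartite graphs in $\mathcal C$. Otherwise, it is \textsf{NP}-hard already on the trees in $\mathcal C$.
\item[(ii)] Unless the Exponential Time Hypothesis (ETH) fails, \SVC{} on trees of spider number at most $k$ cannot be solved in time $f(k)\,|I|^{o(k)}$ for any function $f$, where $|I|$ is the input length.
\end{enumerate}
\end{theorem}

\paragraph{Related work.}
Briest et al.~\cite{BHK} used flows to solve \SVC{} on bipartite graphs whose priceable vertices all lie on one side, and Ba\"iou and Barahona~\cite{BB} improved the running time. Briest et al.\ also gave a $2$-approximation for all bipartite graphs. B\"ohnlein et al.~\cite{BKS} studied pricing games with the number of priceable items as a parameter.

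The closest work is that of Scheder and Tantow~\cite{ST}. They give pseudo-polynomial algorithms for trees and for bipartite graphs of bounded treewidth. They also solve trees of \emph{visibility} $d$ in time $O(2^d d n)$. This means that each fixed-price vertex reaches at most $d$ priceable vertices by paths without a priceable inner vertex. If the priceable vertices are the leaves, the visibility is the number of leaves. As a condition on the graph alone, their strongly polynomial result therefore covers trees with few leaves, but not caterpillars or graphs with cycles. Conversely, their algorithms handle some instances of large spider number, so Theorem~\ref{thm:main} does not replace them.

Our starting point is taken from these papers. Flows appear in~\cite{BHK}. Splitting an instance by means of a dual solution, and deleting the doubly covered edges, appear in~\cite{ST}. The main new step is to show that the resulting parts can be reconstructed from a few vertices.

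As reported in~\cite[Section~1.1]{ST}, Eickhoff, Kauther and Peis have shown that \SVC{} is \textsf{NP}-hard on trees, by a reduction from \textsc{Subset Sum}. Hardness on trees as such is thus not new. We give a reduction from the same problem because Theorem~\ref{thm:tight} needs trees of a prescribed shape.

\section{The Model}

Let $G=(V,E)$ be a bipartite graph on $n$ vertices. Its vertex set is partitioned into \emph{fixed-price} (or \emph{fixed}) vertices $F$, with weights $\omega\colon F\to\mathbb Q_{\ge0}$, and \emph{priceable} vertices $P$. The leader chooses prices $\pi\colon P\to\mathbb R_{\ge0}$, which serve as the weights of $P$. The follower buys a minimum weight vertex cover (MWVC) $C$ and breaks ties in favor of the leader. \SVC{} asks for prices that maximize the revenue $\pi(C\cap P)$. As in~\cite{EKP}, the set $P$ is independent, since otherwise the revenue is unbounded.

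Components can be treated separately, so we assume that $G$ is connected and $n\ge2$. We write $N(\cdot)$ for neighborhoods, $x^+$ for $\max\{x,0\}$, and $\sigma$ for $\sigma(G)$.

\paragraph{Spiders and legs.}
A \emph{leg at} $U\subseteq V$ is a path $(x_1,x_2,x_3)$ in $G-U$ whose first vertex $x_1$ has a neighbor in $U$. Disjoint legs are always meant to be vertex-disjoint. Then $\sigma$ is the largest number of disjoint legs at a connected set. Indeed, contracting such a set gives a spider. Conversely, in a model of $S_k$, take the branch set of the center as $U$ and follow each of the $k$ arms for three vertices.

Every leg contains an edge, so $\sigma$ is at most the size of any vertex cover. For trees, we use the following bound. It shows that lobsters have $\sigma\le2$; the converse is shown in Section~\ref{sec:lobster}.

\begin{lemma}\label{lem:tree}
Let $G$ be a tree and $k\ge2$. If every vertex is within distance two of a subtree $T_0$ with at most $k$ leaves, then $\sigma\le k$.
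\end{lemma}
\begin{proof}
Take $r\ge2$ disjoint legs at a connected set $U$. Each component of $G-U$ is joined to $U$ by exactly one edge. Hence the first vertices of the legs lie in different components, and they are the $r$ leaves of the smallest subtree $T_1$ containing them. Each of them is the middle of a path on five vertices. If it were outside $T_0$, one half of that path would lead away from $T_0$ and end at distance at least three. Thus $T_1\subseteq T_0$ and $r\le k$.
\end{proof}

\begin{example}\label{ex:leg}
Attach a leg $(b,c,p)$ to a vertex $u$ that the leader wants to keep in the cover. Let $\omega(b)=2$, $\omega(c)=3$ and $p\in P$. She can sell $p$ at price $1$. The follower then pays $3$ on this leg whether or not he buys $u$. Alternatively, she can make $p$ too expensive. She earns nothing on the leg, but dropping $u$ now costs the follower $2$ more, which she may exploit elsewhere. With many legs, these decisions form a number problem.
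\end{example}

\section{Sketch of the Algorithm}

By duality, optimal prices can be described by a vertex cover together with a flow from the cover to its complement. The flow values are arbitrary numbers, so a table indexed by them is only pseudo-polynomial. We index our tables by vertex sets instead.

\paragraph{Overview.}
An optimal solution breaks into connected \emph{regions}, and the best flow within a known region is easy to compute. However, even a caterpillar has exponentially many connected sets. We therefore fix an optimal solution in which certain local exchanges are impossible (Section~\ref{sec:structure}). Any $O(\sigma+1)$ of its regions can be reconstructed from a common \emph{hint} of $O(\sigma+1)$ vertices (Section~\ref{sec:hints}). The hint meets all legs that leave these regions, and a local test recognizes the rest of their boundary. Since $G$ has treewidth $O(\sigma+1)$, a dynamic program can then assemble the regions (Section~\ref{sec:combine}). Algorithm~\ref{alg:main} lists the steps. Lobsters are treated by a separate, faster method in Section~\ref{sec:lobster}.

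\begin{algorithm}[htb]
\DontPrintSemicolon
Compute $\sigma$ and a tree decomposition with bags of size at most $3\sigma+3$\;
For every hint and every fixed vertex, grow two candidate regions\;
Compute the value of each candidate by a minimum cost flow\;
Select compatible candidates of maximum total value, bag by bag\;
Read off the prices from the combined flow\;
\caption{Outline of the algorithm for Theorem~\ref{thm:main}(i).}\label{alg:main}
\end{algorithm}

\section{Structure of Optimal Solutions}\label{sec:structure}

For $y\in\mathbb R_{\ge0}^E$, let $y(v)$ be the sum of $y_e$ over the edges $e$ at $v$.

\begin{definition}[Certificate]
A \emph{certificate} is a pair $(C,y)$ of a vertex cover $C$ and a vector $y\in\mathbb R^E_{\ge0}$ such that
\begin{enumerate}
\item[(C1)] $y_e=0$ if both ends of $e$ lie in $C$, and
\item[(C2)] $y(v)\le\omega(v)$ for all $v\in F$, with equality if $v\in C$.
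\end{enumerate}
Its \emph{value} is $\sum_{p\in C\cap P}y(p)$.
\end{definition}

We view $y_e$ as flow that the end of $e$ in $C$ \emph{sends} to the other end. A fixed vertex in $C$ must send its whole weight. For a fixed vertex outside $C$, the weight is a capacity.

\begin{lemma}\label{lem:dual}
The optimal revenue equals the maximum value of a certificate. If $(C,y)$ has maximum value, then the prices $\pi(p)=y(p)$, $p\in P$, are optimal.
\end{lemma}
\begin{proof}
By Egerv\'ary's theorem~\cite{Eg}, the weight of an MWVC of a bipartite graph is the maximum of $\sum_e y_e$ over all $y\ge0$ for which $y(v)$ is at most the weight of $v$ for every $v$. Given prices and the follower's cover $C$, take an optimal $y$. By complementary slackness, $(C,y)$ is a certificate whose value is the revenue.

Conversely, take a certificate and set $\pi(p)=y(p)$. Then $y$ is feasible and $C$ has weight $\sum_e y_e$. So $C$ is an MWVC, and the revenue is at least the value. The maximum value exists because every edge has a fixed end, so the certificates form finitely many compact polytopes.
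\end{proof}

Suppose that $C$ and the flow sent by the fixed vertices have been chosen. If $u\in F\setminus C$ has a priceable neighbor, then this neighbor lies in $C$ and can fill the unused capacity of $u$. We call this amount the \emph{yield} of $u$. The best value that can be reached is the total yield.

To handle ties, number the fixed vertices $1,\dots,|F|$ and let $\Phi(S)=\sum_{i\in S}2^i$ for $S\subseteq F$. Write $S\prec S'$ if $(\omega(S),\Phi(S))$ is lexicographically smaller than $(\omega(S'),\Phi(S'))$. Among all certificates of maximum value, choose $(C,y)$ with $\Phi(C\cap F)$ minimum, and let $Q=P\setminus C$. We may assume:
\begin{enumerate}
\item[(N1)] Every $p\in P$ with $N(p)\subseteq C$ lies in $Q$.
\item[(N2)] Every vertex of $N(Q)$ sends its whole weight to a single vertex of $Q$.
\end{enumerate}
For (N1), such a vertex $p\in C$ carries no flow and can be removed from $C$. For (N2), note that $N(Q)\subseteq C\cap F$, and reroute the flow of these vertices. Neither step changes the value or $C\cap F$. This certificate stays fixed until the end of Section~\ref{sec:combine}.

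\begin{lemma}[Exchange]\label{lem:exchange}
Let $v\in F$.
\begin{enumerate}
\item[(i)] Let $v\notin C$, and let $A\subseteq N(v)\cap F$ consist of vertices whose only neighbor outside $C$ is $v$. Then $A\prec\{v\}$.
\item[(ii)] Let $v\in C$ and $O=N(v)\setminus C$, and suppose that $O\cap F\prec\{v\}$. Then $O$ contains a priceable vertex, and some vertex of $O$ receives positive flow from a vertex other than $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The vertices of $A$ lie in $C$ and send their whole weight to $v$, so $\omega(A)\le\omega(v)$. Suppose that equality holds. Then the edges between $A$ and $v$ are the only edges at $A\cup\{v\}$ that can carry flow. Since $A$ is independent, $C'=(C\setminus A)\cup\{v\}$ is a vertex cover, and $(C',y)$ is a certificate of the same value. As $\Phi$ is injective, the choice of $C$ gives $\Phi(A)<\Phi(\{v\})$.

(ii) If $O\subseteq F$, then $\omega(v)=y(v)\le\omega(O)\le\omega(v)$, so $v$ alone fills all vertices of $O$. Hence, if either assertion fails, no vertex of $O$ receives flow from a vertex other than $v$.

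In that case, consider the vertex cover $C'=(C\setminus\{v\})\cup O$ and redefine $y$ on the edges at $v$. Each $x\in O\cap F$ sends $\omega(x)$ to $v$. One priceable vertex of $O$, if there is one, sends the rest $\omega(v)-\omega(O\cap F)\ge0$. If there is none, the rest is zero. All other edges at $v$ carry nothing. This is a certificate, and the value has grown by the rest. So the rest is zero, and $O\cap F\prec\{v\}$ means $\Phi(O\cap F)<\Phi(\{v\})$. Thus $\Phi(C'\cap F)<\Phi(C\cap F)$, a contradiction.
\end{proof}

\begin{definition}[Region]
Let $H$ be the graph on $F\setminus N(Q)$ whose edges are the edges of $G$ with exactly one end in $C$. A \emph{region} is the vertex set $Z$ of a component of $H$. We write $\Zin=Z\cap C$ and $\Zout=Z\setminus C$.
\end{definition}

Along an edge of $H$, both the side of the bipartition and the membership in $C$ change. Therefore, \emph{$\Zin$ and $\Zout$ are the intersections of $Z$ with the two sides of $G$}.

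\section{Describing Regions by Few Vertices}\label{sec:hints}

We first find a small set that meets all legs at a given collection of regions. Afterward, we use it to recognize their boundaries.

\subsection{Meeting All Legs}

\begin{lemma}\label{lem:connect}
If $G[U]$ has at most $t$ components, then every family of disjoint legs at $U$ has at most $\sigma+6t$ members.
\end{lemma}
\begin{proof}
We may assume $U\ne\emptyset$. Start with $U'=U$. While $G[U']$ is disconnected, take a shortest path among those joining two vertices $s,s'\in U$ in different components of $G[U']$, and add it to $U'$. Every component of $G[U']$ always meets $U$, so this is possible, and it ends after fewer than $t$ steps.

Let $z$ be a vertex of such a path that is more than three steps from both ends. Suppose that $z$ is within distance three of some $u\in U$. Before the path is added, $u$ is in a different component from one of the ends, say $s$. Going from $s$ through $z$ to $u$ is shorter than the chosen path, a contradiction.

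All vertices of legs at $U$ lie outside $U$ and within distance three of it. Each added path therefore meets at most six legs of the family. The legs that are never met are legs at the final connected set $U'$, so there are at most $\sigma$ of them.
\end{proof}

\begin{lemma}\label{lem:hit}
For every collection $\mathcal Z$ of at most $t$ regions, there is a set $L$ with $|L|\le48(\sigma+6t)$ that meets every leg at every $Z\in\mathcal Z$.
\end{lemma}
\begin{proof}
Take a maximal family of disjoint paths, each of which is a leg at some member of $\mathcal Z$. Let $r$ be its size and $L$ its vertex set. By maximality, $L$ meets all the required legs.

Keep each member of $\mathcal Z$ independently with probability $1/2$, and let $U$ be the union of the kept regions. A leg at $Z$ avoids $Z$ and meets at most three other regions, so it is a leg at $U$ with probability at least $1/16$. Since $G[U]$ has at most $t$ components, Lemma~\ref{lem:connect} gives $r/16\le\sigma+6t$. Finally, $|L|=3r$.
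\end{proof}

\subsection{Hints}

A \emph{hint} is a tuple $(L,L_1,L_2,X)$ of vertex sets with $L_2\subseteq L_1\subseteq L$ and $X\cap L=\emptyset$. Its \emph{size} is $|L|+|X|$. The intended meaning is $L_1=L\cap C$ and $L_2=L\cap N(Q)$, while $X$ is a list of exceptions. For $v\in F\setminus L$, define
\[
\Lambda(v)=\{x\in N(v)\setminus L \mid N(x)\subseteq L_1\cup\{v\}\}.
\]
The sets $\Lambda(v)$ are pairwise disjoint, since $v$ is the only neighbor outside $L$ of each $x\in\Lambda(v)$. We call $v\in F\setminus L$ \emph{heavy} if it has no neighbor in $L\setminus L_1$ and $\Lambda(v)\cap F\prec\{v\}$.

The procedure \texttt{Grow} receives a hint, a vertex $r\in F$ and a state, \emph{in} or \emph{out}. It starts with $r$ alone, placed in $\Zin$ or $\Zout$ according to the state. It then applies the following rules as long as they add a vertex.
\begin{enumerate}
\item[(G1)] A fixed neighbor $v$ of a vertex of $\Zout$ joins $\Zin$ if $v\in L\setminus L_2$, or if $v\notin L$ and $v$ has no priceable neighbor in $(L\setminus L_1)\cup\Lambda(v)$.
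\item[(G2)] A fixed neighbor $v$ of a vertex of $\Zin$ joins $\Zout$ if $v\in L\setminus L_1$, or if $v\notin L\cup X$ and $v$ is heavy.
\end{enumerate}
The procedure takes polynomial time and does not need to know $(C,y)$. Its output is always a \emph{piece}, by which we mean a connected set $Z\subseteq F$ whose intersections with the two sides of $G$ are named $\Zin$ and $\Zout$.

\begin{lemma}[Reconstruction]\label{lem:grow}
For every collection $\mathcal Z$ of at most $t$ regions, there is a hint of size at most $\sigma+384(\sigma+6t)$ with the following property. For all $Z\in\mathcal Z$ and $r\in Z$, \texttt{Grow} returns $(\Zin,\Zout)$ when started at $r$ with the state that $r$ has in $Z$.
\end{lemma}
\begin{proof}
Take $L$ from Lemma~\ref{lem:hit}, and set $L_1=L\cap C$ and $L_2=L\cap N(Q)$. Let $X$ be the set of heavy vertices in $C$ that have a neighbor in $\Zin$ for some $Z\in\mathcal Z$. Let $z\in Z\in\mathcal Z$, and let $v$ be a fixed neighbor of $z$. We show that the relevant rule accepts $v$ exactly if $zv$ is an edge of $H$. This proves the claim about \texttt{Grow}.

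\smallskip\noindent\emph{Rule (G1).}
Here $z\notin C$ and $v\in C$. We must show that $v$ is rejected exactly if $v\in N(Q)$. This is clear for $v\in L$, so let $v\notin L$. A priceable vertex in $L\setminus L_1$ lies in $Q$. A priceable vertex in $\Lambda(v)$ has all its neighbors in $C$, so it lies in $Q$ by (N1). Thus a rejected vertex is in $N(Q)$.

Conversely, let $q\in Q$ be a neighbor of $v$. If $q\in L$, then $v$ is rejected. Otherwise, let $x$ be any other neighbor of $q$. The path $(v,q,x)$ lies in $Q\cup N(Q)$ and so avoids $Z$. It is a leg at $Z$, which forces $x\in L$ and hence $x\in L_1$. Therefore $q\in\Lambda(v)$, and $v$ is rejected.

\smallskip\noindent\emph{Rule (G2).}
Here $z\in C$, and we must show that $v$ is accepted exactly if $v\notin C$. Again, let $v\notin L$. If $v\notin C$, then $v\notin X$ and $N(v)\subseteq C$. Lemma~\ref{lem:exchange}(i), applied to $\Lambda(v)\cap F$, shows that $v$ is heavy, so it is accepted. If $v\in C$, then it is not heavy or it lies in $X$, so it is rejected.

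\smallskip\noindent\emph{The size of $X$.}
Let $v\in X$ have a neighbor in $\Zin$, where $Z\in\mathcal Z$. All vertices of $Z$ on the side of $v$ lie outside $C$, and all those on the other side lie in $C$. In particular, $v\notin Z$.

Let $O_v=N(v)\setminus C$ and $x\in O_v$. Then $x\notin Z$, and $x\notin L$ because $v$ is heavy. Any other neighbor $x'$ of $x$ lies in $C$ and on the side of $v$, so $x'\notin Z$. Thus $(v,x,x')$ is a leg at $Z$, which forces $x'\in L_1$. We conclude that $O_v\subseteq\Lambda(v)$, and hence $O_v\cap F\prec\{v\}$.

By Lemma~\ref{lem:exchange}(ii), the set $O_v$ contains a priceable vertex $p_v$, and a vertex $x_v$ that receives flow from some $\ell_v\ne v$. We have $\ell_v\in L$ because $x_v\in\Lambda(v)$. The sets $\{v\}\cup O_v$ with $v\in X$ avoid $L$. They are pairwise disjoint, since $X\subseteq C$ and $O_v\subseteq\Lambda(v)\setminus C$.

If $x_v$ is fixed, then $(x_v,v,p_v)$ is a leg at $L$. By Lemma~\ref{lem:connect}, this happens for at most $\sigma+6|L|$ vertices $v$. If $x_v$ is priceable, then $x_v\in Q$, and by (N2) the vertex $\ell_v$ sends flow only to $x_v$. So $\ell_v$ determines $v$, and this happens for at most $|L|$ vertices $v$. Altogether, $|L|+|X|\le\sigma+8|L|\le\sigma+384(\sigma+6t)$.
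\end{proof}

\section{Combining Regions}\label{sec:combine}

We now express the leader's problem by constraints on single edges.

A \emph{routing} of a piece $Z$ is a flow on $G[Z]$ in which every vertex of $\Zin$ sends exactly its weight and every vertex of $\Zout$ receives at most its weight. Let $\val(Z)$ be the maximum, over all routings, of the total unused capacity of those vertices of $\Zout$ that have a priceable neighbor in $G$. Pieces without a routing are discarded. Computing $\val(Z)$ is a minimum cost flow problem with costs $0$ and $1$, so it takes strongly polynomial time~\cite{Ta}.

A \emph{labeling} gives each priceable vertex the label \emph{in} or \emph{out}. It gives each fixed vertex $v$ as label either a priceable neighbor of $v$ or a piece containing $v$. In the first case, $v$ counts as \emph{in}. In the second case, it has its state in the piece. The labeling is \emph{valid} if, for all adjacent $u$ and $v$:
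\begin{enumerate}
\item[(V1)] at least one of $u$ and $v$ is \emph{in};
\item[(V2)] if the label of $u$ is $v$, then $v$ is \emph{out};
\item[(V3)] if the label of $u$ is a piece containing $v$, then $v$ has the same label.
\end{enumerate}
The \emph{gain} of a vertex $v$ is $\val(Z)$ if its label is a piece $Z$ in which $v$ has the smallest number, and zero otherwise. The gain of a labeling is the sum over all vertices.

\begin{lemma}\label{lem:label}
\begin{enumerate}
\item[(i)] From a valid labeling one can construct a certificate whose value is the gain.
\item[(ii)] Label $P$ according to $C$, each vertex of $N(Q)$ by a neighbor in $Q$, and each other fixed vertex by its region. This labeling $\lambda^*$ is valid, and its gain is the optimal revenue.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By (V1), the vertices that are \emph{in} form a vertex cover. Pieces are connected, so by (V3) a piece that occurs as a label is the label of all its vertices. These pieces are therefore disjoint, and each counts once in the gain. Use an optimal routing in each of them. Every other fixed vertex sends its weight to its label, which is \emph{out} by (V2). The total yield is now the gain, and filling the yields from priceable neighbors gives the certificate.

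(ii) A vertex of $\Zin$ has no neighbor in $Q$, so all its neighbors outside $C$ lie in $\Zout$. Hence $y$ restricts to a routing of each region $Z$. Conditions (V1)--(V3) are immediate. The vertices of $C\cap P$ send flow only to fixed vertices outside $C$, and each of these lies in a region. The total that they send to $Z$ fits into the capacity left by the routing, so it is at most $\val(Z)$. The gain is thus at least the value of $(C,y)$. Equality follows from (i) and Lemma~\ref{lem:dual}.
\end{proof}

\section{Linear Time on Lobsters}\label{sec:lobster}

Let $G$ be a tree with $\sigma\le2$, and let $(v_1,\dots,v_m)$ be a longest path, which can be found in linear time. No vertex has distance three from this path. Otherwise, since the path is longest, there would be three disjoint legs at the nearest $v_i$. So $G$ is a lobster. Each component outside the path is a star, possibly without leaves, whose center is adjacent to some $v_i$. We maximize the total yield over all covers $C$ and all flows sent by fixed vertices.

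\subsection{A Recurrence along the Path}

Consider a star at $v_i$ with center $x$. Let $\mu_x$ be the total weight of its fixed leaves, and let $\delta_x=\omega(x)-\mu_x$ if $x$ is fixed. A fixed center can be outside $C$ only if $\delta_x\ge0$. If $\delta_x<0$, it lies in $C$ and can send its weight to its leaves. There are three types of stars.
\begin{enumerate}
\item The center is priceable. If $x\in C$, the leaves yield $\mu_x$. Otherwise they yield nothing, and $x$ accepts any amount from $v_i$.
\item The center is fixed and has no priceable neighbor. There is no yield. If $v_i\notin C$, then $x$ must send at least $\delta_x^+$ to $v_i$, and this suffices. If $v_i\in C$, the star can accept up to $\delta_x^+$ from $v_i$.
\item The center is fixed and has a priceable neighbor, possibly $v_i$. If $v_i\notin C$, there is no yield, and $x$ can send its weight to a priceable vertex outside $C$. If $v_i\in C$, the star can accept any amount $t\le\delta_x^+$ from $v_i$, and its best yield is then $\delta_x^+-t$.
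\end{enumerate}
Let $\alpha_i$ and $\rho_i$ be the sum and the minimum of $\mu_x$ over the stars of type~1 at $v_i$, with $\min\emptyset=\infty$. Let $e_i$ be the sum of $\delta_x^+$ over those of type~3. For fixed $v_i$, let $\kappa_i$ be $\omega(v_i)$ minus the sum of $\delta_x^+$ over those of type~2, and let $d_i=\kappa_i^+$. Let $s_i=1$ if $v_i$ has a priceable neighbor, and $s_i=0$ otherwise. For priceable $v_i$, set $\kappa_i=\omega(F)$ and $d_i=s_i=0$. Thus $\kappa_i$ is the remaining capacity of $v_i$ if $v_i\notin C$, and $d_i$ is what it still has to send if $v_i\in C$.

Consider the best total yield of $v_1,\dots,v_i$ and their stars. Call it $f_i(z)$ if $v_i\in C$ and $v_i$ sends at most $d_i-z$ to $v_{i+1}$. Call it $g_i(z)$ if $v_i\notin C$ and $z$ units of its capacity are reserved for $v_{i+1}$ and excluded from its yield. Infeasible cases have value $-\infty$. Both functions are nonincreasing, and we extend them to $z<0$ by their values at $0$. Let
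\[
R_i=\max\{f_i(d_i),\,g_i(0)\}.
\]
Then $R_m$ is the optimal revenue. We start with $d_0=0$, $f_0(0)=0$, $f_0(z)=-\infty$ for $z>0$, and $g_0\equiv-\infty$. Let $\hat g_i$ equal $R_i$ on $z\le0$ and $g_i$ on $z>0$. For $0\le z\le d_i$, we have
\begin{equation}\label{eq:f}
f_i(z)=\alpha_i+e_i+\max\Bigl\{R_{i-1}-\rho_i,\ \max_{0\le t\le e_i}\bigl(\hat g_{i-1}(z-t)-t\bigr)\Bigr\}.
\end{equation}
In the first case, one star of type~1 is given up and accepts everything. In the second, $v_i$ sends $t$ to stars of type~3 and $(z-t)^+$ to $v_{i-1}$, which may lie in $C$ only if this amount is zero. For $z\ge0$ and $\xi=z+d_{i-1}-\kappa_i$, we have
\begin{equation}\label{eq:g}
g_i(z)=\alpha_i+\max_{z'\ge\xi}\bigl(f_{i-1}(z')+s_i\,(z'-\xi)\bigr).
\end{equation}
Indeed, $v_{i-1}$ lies in $C$, and allowing it to send $d_{i-1}-z'$ leaves $z'-\xi$ units of $v_i$ unused.

\subsection{Evaluating the Recurrence}

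\begin{lemma}\label{lem:lobster}
The value $R_m$ and a certificate of this value can be computed with $O(n)$ arithmetic operations and $O(n)$ storage.
\end{lemma}
\begin{proof}
For $a\le b$, the \emph{ramp} $(a,b,\ell)$ is the function that equals $\ell-\max\{z,a\}$ for $z\le b$ and $-\infty$ for $z>b$. We represent $f_i$ and $g_i$ as maxima of lists of ramps in which both $a$ and $b$ are nonnegative and nondecreasing. Initially, $f_0$ is the ramp $(0,0,0)$ and the list of $g_0$ is empty.

\smallskip\noindent\emph{Updates.}
The maxima in \eqref{eq:f} and \eqref{eq:g} can be taken ramp by ramp. In \eqref{eq:f}, a best choice is $t=(z-b)^+$, which turns $(a,b,\ell)$ into $(a,b+e_i,\ell)$. So the list of $g_{i-1}$ becomes that of $f_i$ as follows.
\begin{itemize}
\item Prepend $(0,0,R_{i-1})$, and add $e_i$ to every $b$.
\item Remove the ramps with $a>d_i$, and replace every other $b$ by $\min\{b,d_i\}$. If ramps were removed, append one with the largest $\ell-a$ again, in the form $(d_i,d_i,\ell-a+d_i)$.
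\item If $\rho_i<\infty$, append $(d_i,d_i,R_{i-1}-\rho_i+d_i)$.
\item Add $\alpha_i+e_i$ to every $\ell$.
\end{itemize}
In \eqref{eq:g}, a best choice is $z'=\xi$ if $s_i=0$, and $z'=b$ if $s_i=1$. So the list of $f_{i-1}$ becomes that of $g_i$ as follows.
\begin{itemize}
\item Add $\kappa_i-d_{i-1}$ to every $a$, $b$ and $\ell$, and remove the ramps with $b<0$.
\item Replace every $a$ by $a^+$ if $s_i=0$, and by $0$ if $s_i=1$.
\item Add $\alpha_i$ to every $\ell$.
\end{itemize}
These steps preserve the order, and they insert and remove ramps only at the ends. Each list is used once, so it can be changed in place.

\smallskip\noindent\emph{Reading off $R_i$.}
For two consecutive ramps, let $(\Delta a,\Delta b,\Delta\ell)$ be the right one minus the left one. We call this their \emph{gap}. If $\Delta\ell\ge\Delta a$, the left ramp is nowhere above the right one, and we delete it. Otherwise, if $\Delta b=0$ and $\Delta\ell\le0$, the right ramp is nowhere above the left one, and we delete it. Once no deletion is possible, $\ell-a$ decreases along the list, and $\ell$ increases among ramps with equal $b$. Hence $g_i(0)$ is attained by the first ramp of its list, and $f_i(d_i)$ by the last ramp of its list. An empty list gives $-\infty$.

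\smallskip\noindent\emph{Running time.}
We store the first ramp, the last ramp and a doubly linked list of the gaps. Two further linked lists hold, in order, the gaps with $\Delta a>0$ and those with $\Delta b>0$. Adding a constant to a coordinate of all ramps takes constant time. So does inserting a ramp at an end or deleting a ramp, where an inner deletion merges two gaps.

To replace $a$ by $a^+$ or by $0$, walk through the gaps with $\Delta a>0$ from the left. To replace $b$ by $\min\{b,d_i\}$, walk through the gaps with $\Delta b>0$ from the right. In both cases, every visited difference except possibly the last becomes zero. Only new, changed or merged gaps have to be tested for deletions.

Take as potential the number of ramps plus the number of positive differences $\Delta a$ and $\Delta b$. Only insertions raise it, each by at most three, and there are at most three insertions for each $i$. Apart from a constant amount for each $i$, all work is proportional to decreases of the potential. The total is therefore $O(m)$.

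\smallskip\noindent\emph{The certificate.}
Each ramp records the step $j$ and the case of \eqref{eq:f} in which it was first created from $R_{j-1}$. With $R_i$, we store the record of a ramp attaining it. Replay the steps $j,\dots,i$ for this single ramp, and then read the best choices of $t$ and $z'$ backward. This gives the states and flows at $v_j,\dots,v_i$ in time $O(i-j+1)$, and we continue with $R_{j-1}$. Starting at $R_m$, every index is treated once. The stars and the yields are then filled in directly.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Part (ii) follows from Lemmas~\ref{lem:tree}, \ref{lem:dual} and~\ref{lem:lobster}. We turn to part (i).

First, we compute $\sigma$. For $k=1,2,\dots$, try all families of $k$ disjoint paths on three vertices, and test whether one component of the remaining graph is adjacent to all their first vertices. The first failure occurs at $k=\sigma+1$.

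Bienstock et al.~\cite{BRST} proved that a graph of pathwidth at least $w-1$ contains every forest on $w$ vertices as a minor. Since $S_{\sigma+1}$ has $3\sigma+4$ vertices, $G$ has treewidth at most $3\sigma+2$. A tree decomposition with at most $n$ bags, each of size at most $t=3\sigma+3$, can be found in time $n^{O(t)}$~\cite{ACP}.

Let $h=\sigma+384(\sigma+6t)$. For each bag $B$, we build a list $\mathcal L_B$ of labelings of $B$. For every hint of size at most $h$, we include all labelings in which
\begin{itemize}
\item each priceable vertex is \emph{in} or \emph{out},
\item each fixed vertex $v$ receives a priceable neighbor or one of the two pieces that \texttt{Grow} returns from $v$ with this hint, and
\item (V1)--(V3) hold on all edges within $B$.
\end{itemize}
At most $t$ regions meet $B$. By Lemma~\ref{lem:grow}, one hint produces all of them, so $\mathcal L_B$ contains the restriction of the labeling $\lambda^*$ from Lemma~\ref{lem:label}.

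Root the decomposition, and charge each vertex to the topmost bag containing it. For $\lambda\in\mathcal L_B$, let $\gamma(B,\lambda)$ be the total gain of the vertices charged to $B$. From the leaves upward, compute
\[
D(B,\lambda)=\gamma(B,\lambda)+\sum_{B'\text{ child of }B}\max\{D(B',\lambda')\mid\lambda'\in\mathcal L_{B'},\ \lambda'=\lambda\text{ on }B\cap B'\},
\]
where $\max\emptyset=-\infty$. The bags containing a vertex form a subtree, and every edge lies in a bag. Consistent choices for all bags therefore form a valid labeling, and the maximum at the root is the largest gain of a valid labeling whose restrictions lie in the lists. The labeling $\lambda^*$ is one of these. By Lemma~\ref{lem:label}, backtracking gives a certificate of maximum value, and Lemma~\ref{lem:dual} gives optimal prices.

\paragraph{Time complexity.}
There are at most $(4n+1)^h$ hints, so $|\mathcal L_B|\le(4n+1)^h(n+2)^t=n^{O(\sigma+1)}$. The number of operations is polynomial in $n$ and the list sizes. The weights enter only through sums, differences, comparisons and minimum cost flows. Hence the algorithm is strongly polynomial for fixed $\sigma$.\qed

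\section{Proof of Theorem~\ref{thm:tight}}

Both lower bounds use one construction, which builds on Example~\ref{ex:leg}. We are given nonempty sets $A_1,\dots,A_k$ of positive integers and an integer $T>0$. A \emph{solution} is a choice of $a^{(i)}\in A_i\cup\{0\}$ for each $i$ with sum $T$.

Start with a path $(q,v,u)$, where $q$ is priceable and $\omega(u)=2T$. For each set $A=A_i$, attach one \emph{arm} to $u$. There are two kinds.
\begin{description}
\item[Short arm,] available if $A=\{a_1\}$. This is a path $(b,c,p)$ with $b$ adjacent to $u$, where $\omega(b)=2a_1$, $\omega(c)=3a_1$, and $p$ is priceable.
\item[Long arm,] for $A=\{a_1>\dots>a_r\}$. This is a path $(b_1,c_1,\dots,b_r,c_r)$ with $b_1$ adjacent to $u$ and $\omega(b_j)=\omega(c_j)=2a_j$. Each $c_j$ has a priceable neighbor $p_j$, which in turn has a fixed leaf $l_j$ of weight $a_j$.
\end{description}
Let $\beta(A)$ be the sum of $A$, and let $\beta=\sum_i\beta(A_i)$. Let $W$ be the total weight of the arms, and set $\omega(v)=M=W+T+1$. The \emph{revenue} of an arm is the contribution of its priceable vertices to the value of a certificate. Its \emph{intake} is the flow on its edge to $u$.

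\begin{lemma}\label{lem:arm}
Consider the arm of $A$, and assume $u\in C$.
\begin{enumerate}
\item[(i)] In every certificate, there is an $a\in A\cup\{0\}$ such that the intake is at most $2a$ and the revenue is at most $\beta(A)-a$.
\item[(ii)] For every $a\in A\cup\{0\}$, the cover and the flow on the arm can be chosen, respecting (C1) and (C2), with intake $2a$ and revenue $\beta(A)-a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a short arm. If $c\in C$, the revenue is zero and the intake is at most $2a_1$. Both bounds are attained if $b,p\notin C$ and $c$ sends its weight to $p$. If $c\notin C$, then $b,p\in C$, the intake is zero, and $b$ sends $2a_1$ to $c$. This leaves exactly $a_1$ for $p$. Both claims follow.

Now take a long arm. For (i), we first show by induction on $j$ that every $c_j\notin C$ is filled by $b_j$. Indeed, $b_j\in C$, and its predecessor ($u$ or $c_{j-1}$) lies in $C$ or is already filled. So $b_j$ sends all of $2a_j$ to $c_j$. Consequently, $p_j$ can send flow only to $l_j$ and earns at most $a_j$. If the intake $x$ is zero, take $a=0$.

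Let $x>0$, and suppose that $b_j$ receives at least $x$ from its predecessor, as is the case for $j=1$. Then $b_j\notin C$, $x\le2a_j$ and $c_j\in C$. If $p_j\notin C$, take $a=a_j$. Otherwise, $c_j$ sends nothing to $p_j$ and at most $2a_j-x$ to $b_j$. So $b_{j+1}$ exists and receives at least $x$, and we repeat the argument. Since the arm is finite, this proves (i).

For (ii) with $a=0$, put all $c_i$ and $p_i$ into $C$. Let $c_i$ send $2a_i$ to $b_i$, and let $p_i$ send $a_i$ to $l_i$. For $a=a_j$, change this as follows. Replace $p_j$ by $l_j$ in $C$, and let $c_j$ and $l_j$ send their weights to $p_j$. For $i<j$, let $c_i$ send $2a_i-2a_j$ to $b_i$ and $2a_j$ to $b_{i+1}$. With intake $2a_j$, every $b_i$ receives exactly its weight.
\end{proof}

\begin{lemma}\label{lem:reduction}
The optimal revenue is at least $M+\beta-T$ if and only if a solution exists.
\end{lemma}
\begin{proof}
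Given a solution, put $u$ and $q$ into $C$, leave $v$ out, and apply Lemma~\ref{lem:arm}(ii). The arms take the whole weight of $u$, so $q$ can send $M$ to $v$. The value is $M+\beta-T$.

Conversely, take a certificate of at least this value. If $v\in C$, then $q$ earns nothing and the value is at most $W<M-T$. So $v\notin C$ and $u\in C$. Let $s$ be the sum of the numbers given by Lemma~\ref{lem:arm}(i). Then $u$ sends at least $2(T-s)^+$ to $v$, and the value is at most
\[
M-2(T-s)^++\beta-s=M+\beta-T-|s-T|.
\]
Hence $s=T$.
\end{proof}

\paragraph{Part (i).}
If $S_k\notin\mathcal C$, then all graphs in $\mathcal C$ have spider number below $k$, and Theorem~\ref{thm:main} applies. Otherwise, $\mathcal C$ contains all spiders. Given a \textsc{Subset Sum} instance with $k$ numbers, use one short arm for each number. The resulting tree is a subgraph of $S_{k+1}$, so it lies in $\mathcal C$. Lemma~\ref{lem:reduction} gives \textsf{NP}-hardness.

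\paragraph{Part (ii).}
Under ETH, there is a $\delta>0$ such that \textsc{Subset Sum} with $m$ numbers of $O(m)$ bits cannot be solved in time $O(2^{\delta m})$. This follows from the sparsification lemma~\cite{IPZ} and the textbook reduction from \textsc{3-Sat}; see~\cite[Lemma~3]{EKMR}. We use a standard grouping argument, found for example in~\cite{ABHS}.

Fix $k\ge2$, split the numbers into $k$ groups of nearly equal size, and let $A_i$ be the set of nonzero subset sums of the $i$-th group. Use long arms. Every vertex is within distance two of the subtree formed by $u$ and the paths $(b_1,c_1,\dots,b_r,c_r)$, which has $k$ leaves. By Lemma~\ref{lem:tree}, the spider number is at most $k$. The length of the instance and the time to build it are at most $2^{m/k}m^{O(1)}$. For a sufficiently large constant $k$, an algorithm with running time $f(k)|I|^{o(k)}$ would thus solve \textsc{Subset Sum} in time $O(2^{\delta m})$, a contradiction.\qed

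\section{Conclusion and Outlook}

The linear-time solvability of \SVC{} extends from paths to lobsters. Strongly polynomial solvability extends to all bipartite graphs that exclude a fixed spider $S_k$ as a minor. Unless $\mathsf P=\mathsf{NP}$, it extends to the bipartite graphs of no other minor-closed class.

The constant in the exponent of Theorem~\ref{thm:main}(i) is large, and we have not tried to reduce it. It would be interesting to know the right constant, even on trees. Our proofs also use bipartiteness throughout, so the classification of minor-closed classes remains open when graphs with odd cycles are admitted.

\end{document}
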